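# CONTRASTIVE REGRESSION WITHOUT CORRESPONDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive principal component regression must be told which measurements form a pair. A shared continuous response reveals the pairs, but a rounded response does not. We ask when the pairs remain usable if the views are shuffled and the response has only $M$ levels. In a whitened Gaussian factor model with $p$ features and $k$ shared factors of reliability $\eta$, we find a sharp computational threshold at $k_*=\eta^{-1}\sqrt{p\log(p/M)}$. Above it, with somewhat more than $p^{3/2}$ units, a spectral method on mined pairs recovers the shared subspace, the predictor and every true pair. Below it, in the presence of a vanishing fraction of stray records, no U-statistic of order $p^{c}$ improves on the zero estimator, however many units are sampled. The barrier is computational: exhaustive search succeeds once $k$ grows faster than the logarithm of the sample size. Shared factors that carry no information about the response are what make prediction possible.

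## 1 INTRODUCTION

Contrastive principal component regression (C-PCR) selects components by combining response association with the alignment of two views of each unit (Anonymous, 2026). Its advantage over supervised controls comes from knowing which views belong together. In its sampling model, however, both views carry the same continuous response, so sorting by the response recovers the pairs. That paper's Raman experiment is built in this way. Specimen identifiers are absent, spectra are grouped by composition, and groups of more than two spectra are discarded.

This raises a question. *What remains of the pairing when the response is its only record and the response is rounded?* A response with $M$ levels leaves each view among about $2n/M$ candidates for its twin. The shared subspace would help to identify the twin, and the twins would identify the subspace, but neither is given.

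**Contributions.** We study responses too weak for supervised regression alone, with response coefficient $\vartheta$. The answer is governed by the effective sample size

$$\mathcal N=n\vartheta^2+M\exp(\eta^2k^2/p). \tag{1}$$

The first term comes from response association. The second comes from the hidden pairs and does not grow with $n$.

Methodologically, we show that mining pairs by an inner-product threshold works when the second term exceeds $p^{1+\epsilon}$ and $n$ is a large enough power of $p$ (Theorem 4.1). Theoretically, we prove a matching lower bound when $\mathcal N\le p^{1-\epsilon}$ (Theorem 4.2). It concerns estimation error and allows arbitrary nonlinear functions of polynomially many records at a time. Proposition 3.1 shows that unlimited computation needs far fewer shared factors.

### 1.1 Related work

Our procedure is the pair-only endpoint of C-PCR, based on PCA++ (Wu et al., 2025), applied to mined pairs. Nearest neighbours are used as positives in practice (Dwibedi et al., 2021). Nakada et al. (2023) analyse pair mining initialized from a paired sample, and Chen et al. (2022) match datasets whose low-rank signal is visible in each dataset separately. We have neither seed pairs nor a marginal signal.

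For a known joint law, Bai & Hsing (2005) and Jiao et al. (2025) characterize when dependence can be detected in a shuffled sample. The observation that its information saturates as $n$ grows is due to Bai and Hsing. Matching thresholds appear in Dai et al. (2019), Wee et al. (2026) and Wang & Hu (2026); the last work notes the obstacle posed by an unknown cross-covariance. Closest to our question, Gong et al. (2026) estimate a shuffled regression coefficient where matching is impossible, and Li (2025) gives a low-degree transition for *detecting* multivariate shuffled regression. We know of no published sharp computational threshold for *estimating* an unknown shared subspace from shuffled pairs.

Our lower bound adapts the Jensen-and-cumulant method of Schramm & Wein (2022) to point processes. Sohn & Wein (2025) obtain sharp estimation thresholds in other models by a different refinement. We measure degree by the number of records involved, following the coordinate degree of Hopkins (2018) and Kunisky (2025). Our estimates then lose a factor per record and not per feature power, which preserves the constant in the exponent of (1).

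**Notation.** Norms without subscripts are Euclidean, Frobenius or $L^2$ norms, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\Phi$ for the standard normal distribution function. Limits are as $p\to\infty$. Constants $c,C>0$ depend only on parameters declared fixed.

## 2 PROBLEM SETUP

**A whitened factor model.** Each unit has two views and a response,

$$x=\sqrt\eta\,Uw+e,\qquad x^+=\sqrt\eta\,Uw+e^+,\qquad y=\vartheta w_1+\xi. \tag{2}$$

Here $U=(u_1,\dots,u_k)\in\mathbb R^{p\times k}$ and $K=\eta UU^{\rm T}$. The variables $w\sim N(0,I_k)$, $e,e^+\sim N(0,I_p-K)$ and $\xi\sim N(0,1-\vartheta^2)$ are independent.

The total covariance is $I_p$ and the contrastive covariance is $K$. As in the complementary-signal experiment of Anonymous (2026), marginal variance reveals nothing about $U$. Factors $2,\dots,k$ are *shared distractors*. Let $P$ be the projector onto $\mathrm{span}(U)$.

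**Observed records.** The response is rounded to the label $\ell=\lceil M\Phi(y)\rceil\in\{1,\dots,M\}$. A Poisson$(n)$ number of independent units each contribute two records, $(x,\ell)$ and $(x^+,\ell)$, called *twins*. Independently, there are Poisson$(\rho n)$ *stray records* with law

$$\nu=N(0,I_p)\otimes\mathrm{Unif}\{1,\dots,M\}.$$

We observe the unordered collection $\mathcal D$ of all records. Only $U$ is unknown among the parameters.

**Assumption 2.1 (Weak-response regime)** The reliability $\eta\in(0,1)$ is fixed, $\|U^{\rm T}U-I_k\|_{\rm op}\le p^{-1/10}$ and $k=o(p)$. Also $n\ge p$, $\vartheta\geq0$, $n\vartheta^2\le p$ and $0\le\rho\le1$.

This assumption is in force throughout.

**Prediction target.** The best single-view predictor has coefficient $\beta^*=\sqrt\eta\,\vartheta u_1$, and the excess risk of $\beta$ is $\|\beta-\beta^*\|^2$. Prediction is *consistent* if $\|\widehat\beta-\beta^*\|/\|\beta^*\|\to0$ in probability. Regression on all features has error of order $p/n\ge\vartheta^2$, whereas regression inside $\mathrm{span}(U)$ has error of order $k/n$. With known pairs and $n/p\to\infty$, the empirical contrastive covariance finds that subspace for every $k$.

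## 3 REGRESSION ON MINED PAIRS

### 3.1 The procedure

Fix a threshold $\tau\ge0$ and put $\delta=1/\log p$.

(i) *Splitting.* For each record, draw two independent $N(0,I_p)$ vectors $g,g'$. Apply to $(x,g,g')$ an orthogonal $3\times3$ matrix with first column $(\sqrt{1-2\delta},\sqrt\delta,\sqrt\delta)^{\rm T}$. This gives three independent standard Gaussian vectors $x^{(1)},x^{(2)},x^{(3)}$, as in data fission (Leiner et al., 2025).

(ii) *Component selection.* Let $\widehat P$ project onto the $k$ leading eigenvectors of

$$\widehat C=\sum_{i\ne j}\mathbf 1\{\ell_i=\ell_j,\ \langle x_i^{(1)},x_j^{(1)}\rangle\ge\tau\}\;x_i^{(2)}x_j^{(2)\rm T}. \tag{3}$$

(iii) *Coefficient fitting.* For $M\ge2$, let $\bar y(\ell)=\mathbb E[y\mid\ell]$ and $v_M=\mathbb E\bar y(\ell)^2$, and set

$$\widehat b=\frac1{2nv_M\sqrt\delta}\sum_i\bar y(\ell_i)x_i^{(3)},\qquad\widehat\beta=\widehat P\,\widehat b. \tag{4}$$

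The expected cost is $O(n^2p)$ arithmetic operations.

### 3.2 Why shared distractors matter

With known pairs, a distractor can displace the predictive direction (Anonymous, 2026, Proposition 3.1). With hidden pairs, distractors are needed to recognize a twin.

**Proposition 3.1 (Unlimited computation)**

(i) Suppose $n\vartheta^2+M(1-\eta^2)^{-k}=o(p)$ and $U$ is a uniformly random orthonormal frame. Then every estimator has $\mathbb E\|\widehat\beta-\beta^*\|^2\ge(1-o(1))\|\beta^*\|^2$.

(ii) Suppose $k/\log n\to\infty$ and $n/p\to\infty$. Then an exhaustive search gives $\|\widehat P-P\|_{\rm op}\to0$ in probability. With this projector, (4) is consistent if $M\ge2$ and $n\vartheta^2/(k\log p)\to\infty$.

For polynomial $n$ and $M\le p^{1-\epsilon}$, the statistical transition is therefore at the scale $k\asymp\log p$.

## 4 HIGH-DIMENSIONAL THEORY

We first give the guarantee for mined pairs.

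**Theorem 4.1 (Recovery from mined pairs)** Fix $\alpha,\mu,\kappa\ge0$ and $t\in[0,1]$ such that

$$\alpha-\frac{\kappa t^2}2>1,\qquad\mu+\kappa\Big(\frac12+t-\frac{t^2}2\Big)>1. \tag{5}$$

Suppose $n=p^{\alpha+o(1)}$, $M=p^{\mu+o(1)}$ and $\eta^2k^2\ge\kappa p\log p$. Take $\tau=(1+t)\sqrt{\kappa p\log p}$. There is $c>0$ such that, uniformly in $U$:

(i) $\|\widehat P-P\|_{\rm op}\le p^{-c}$ with probability tending to one.

(ii) If $M\ge2$, then $\|\widehat\beta-\beta^*\|^2=O_{\Pr}(p^{-2c}\vartheta^2+k\log p/n)$.

(iii) If $k\ge\log^4p$, then with probability tending to one the twins are exactly the pairs $i\neq j$ with $\langle x_i^{(3)},\widehat Px_j^{(3)}\rangle\ge\delta\eta k/2$.

For the converse, say that an estimator has *order at most $D$* if it has the form

$$f(\mathcal D)=\sum_{d=0}^D\ \sum_{r_1,\dots,r_d\in\mathcal D\text{ distinct}}f_d(r_1,\dots,r_d), \tag{6}$$

with bounded measurable kernels $f_d$, or is a mean-square limit of such sums. Independent randomness attached to the records can be averaged out without increasing the order or the squared error. The class thus covers $\widehat C$ with any rule for weighting a pair of records, its powers up to $D/2$, and polynomial spectral filters of comparable degree applied to $\widehat b$.

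**Theorem 4.2 (Lower bound at every sample size)** Fix $\epsilon\in(0,1)$ and suppose

$$n\vartheta^2+M\exp(\eta^2k^2/p)\le p^{1-\epsilon},\qquad\rho\ge p^{-\epsilon/30}.$$

Let $U$ have independent $N(0,1/p)$ entries, conditioned on the near-orthonormality in Assumption 2.1. Then, uniformly over estimators of order at most $p^{\epsilon/30}$,

$$\mathbb E\|\widehat\beta-\beta^*\|^2\ge(1-o(1))\,\mathbb E\|\beta^*\|^2,\qquad\mathbb E\|\widehat K-K\|^2\ge(1-o(1))\,\mathbb E\|K\|^2. \tag{7}$$

There is no upper bound on $n$ in this theorem. Together, the two results locate the transition.

**Corollary 4.3 (Sharp threshold)** Fix $\epsilon>0$, $\mu\in[0,1)$ and $\alpha>(3-\mu)/2$. Let $n=p^{\alpha+o(1)}$, $2\le M=p^{\mu+o(1)}$, $\rho=p^{-o(1)}$ and $p^{1/2+\epsilon}\le n\vartheta^2\le p^{1-\epsilon}$. Suppose $k/k_*$ converges to a finite limit, where

$$k_*=\eta^{-1}\sqrt{p\log(p/M)}. \tag{8}$$

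If the limit exceeds one, the procedure of Section 3.1 predicts consistently and recovers all twins. If the limit is less than one, (7) holds for all estimators of order at most $p^c$, for some $c>0$.

*Proof.* Above the threshold, apply Theorem 4.1 with $t=1$ and $\kappa$ slightly larger than $1-\mu$. Below it, $\mathcal N\le p^{1-\epsilon'}$ for some $\epsilon'>0$, so Theorem 4.2 applies. □

### 4.1 Interpreting the threshold

An informal calculation explains (1). Put $s=\eta k/\sqrt p$. Standardized inner products are approximately $N(s,1)$ for twins and $N(0,1)$ otherwise. Thresholding at $2s$ keeps fractions $q_1\approx e^{-s^2/2}$ of the twins and $q_0\approx e^{-2s^2}$ of the other same-label pairs.

The twins give $\widehat C$ eigenvalues of order $nq_1$. The false pairs add noise of operator norm about $n\sqrt{pq_0/M}$. The factor $n$ cancels, and the squared signal-to-noise ratio is $Me^{s^2}/p$.

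The method does not need the mined pairs to be mostly correct. There are about $ne^{-3s^2/2}/M$ false pairs per true one, which can be an arbitrarily large power of $p$. By contrast, a twin is typically the nearest same-label neighbour only when $s^2$ exceeds $2\log(n/M)$.

## 5 CONCLUSIONS AND DISCUSSION

A shared response serves both as a regression target and as a matching key. For the estimators studied here, an $M$-level key is worth $M\exp\{(\mathrm{tr}K)^2/p\}$ identified pairs, in the sense that this number must be compared with $p$.

Three limitations remain. First, Theorem 4.2 is unconditional for the class (6), but it is only evidence about all polynomial-time algorithms. Second, its proof uses Poisson sampling and a polynomially small fraction of strays; the positive results hold without strays. Third, for $1<\alpha\le(3-\mu)/2$ we claim only that the threshold lies between $k_*$ and $\sqrt2\,k_*$, the upper bound being Theorem 4.1 with $t=0$.

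## SUPPLEMENTARY MATERIAL

**Guide to the proofs.**

(i) Section A proves Theorem 4.1 by separating twins from unrelated records.

(ii) Section B proves Theorem 4.2. It reduces the error to cumulants, removes high Hermite degrees and counts connected Gaussian pairings.

(iii) Section C proves Proposition 3.1.

## A RECOVERY FROM MINED PAIRS

We use two standard inequalities. If $G$ is a standard Gaussian matrix with $p$ columns and $B$ is fixed, Chevet's inequality gives

$$\mathbb E\|BG\|_{\rm op}\le\|B\|+\sqrt p\,\|B\|_{\rm op}. \tag{9}$$

By Jensen's inequality, this also holds for independent centered Gaussian rows with covariances at most $I_p$. For independent centered symmetric $p\times p$ matrices $Y_a$, Tropp (2016) gives

$$\mathbb E\Big\|\sum_aY_a\Big\|_{\rm op}\le C\sqrt{\log p}\,\Big\|\sum_a\mathbb EY_a^2\Big\|_{\rm op}^{1/2}+C\log p\,\big(\mathbb E\max_a\|Y_a\|_{\rm op}^2\big)^{1/2}. \tag{10}$$

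*Proof of Theorem 4.1.* For part (i), condition on the numbers of units and strays. With probability tending to one they lie in $[n/2,2n]$ and $[0,2n]$. Treat each stray as a unit with one record and an independent response.

*Acceptance probabilities.* Let $q_1$ be the probability that two twins pass the threshold. Given $x^{(1)}=v$, their inner product is normal with mean $(1-2\delta)v^{\rm T}Kv$ and variance $\|v\|^2-(1-2\delta)^2\|Kv\|^2$. With probability tending to one, the mean is at least $(1-o(1))\sqrt{\kappa p\log p}$ and the variance is $(1+o(1))p$. Hence

$$q_1\ge p^{-\kappa t^2/2-o(1)}.$$

Next fix a record with $\|x^{(1)}\|^2\le p+p^{3/4}$. A record from another unit has the same label with probability $1/M$. Given its response $y$, the inner product is normal with variance at most $\|x^{(1)}\|^2$ and mean at most $2\vartheta|y|\|x^{(1)}\|$.

Here $\vartheta\le\sqrt{p/n}$ is polynomially small. The events $|y|>\log p$ and $\|x^{(1)}\|^2>p+p^{3/4}$ have superpolynomially small probability. The conditional acceptance probability is therefore at most $q_0/M$, where

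$$q_0=p^{-\kappa(1+t)^2/2+o(1)}.$$

By (5), there is $c_0>0$ with

$$nq_1\ge p^{1+c_0},\qquad Mq_1^2/q_0\ge p^{1+c_0}. \tag{11}$$

*Twins.* Each two-view unit contributes to $\widehat C$ an independent copy of

$$Y=\chi\,\big(x^{(2)}x^{+(2)\rm T}+x^{+(2)}x^{(2)\rm T}\big),$$

where $\chi$ indicates acceptance. Sign symmetry makes $\mathbb EY$ diagonal in an eigenbasis of $K$.

For a unit eigenvector $v$ with eigenvalue $\lambda$, let $z_r$ and $d_r$ be the $v$-coordinates of $(x^{(r)}\pm x^{+(r)})/\sqrt2$. Then $v^{\rm T}Yv=\chi(z_2^2-d_2^2)$. The pair $(z_1,z_2)$, the pair $(d_1,d_2)$ and the remaining coordinates are independent.

The indicator $\chi$ increases with $z_1^2$ and decreases with $d_1^2$. Also $\mathbb E[z_2^2\mid z_1]$ increases with $z_1^2$, and $\mathbb E[d_2^2\mid d_1]$ increases with $d_1^2$. Chebyshev's association inequality gives

$$v^{\rm T}(\mathbb EY)v\ge q_1(1+\delta\lambda)-q_1(1-\delta\lambda)=2\delta\lambda q_1.$$

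When $\lambda=0$, the left side is zero by independence. So the expected twin contribution $\Lambda$ has range $\mathrm{span}(U)$, and its nonzero eigenvalues are at least $\delta\eta nq_1/2$.

Hölder's inequality with exponent $\log p$ gives $\|\mathbb EY^2\|_{\rm op}\le Cq_1p\log^2p$. By (10), the twin contribution differs from $\Lambda$ by at most $p^{o(1)}(\sqrt{nq_1p}+p)$ in expected operator norm.

*Unrelated records.* Write their contribution as $Z=\sum_{a\ne b}F_{ab}$, summed over units. For a uniformly random set $S$ of units,

$$Z=4\,\mathbb E_S\sum_{a\in S,\,b\notin S}F_{ab}.$$

Split each inner sum according to the four choices of views. It then suffices to bound $\mathbb E\|X_1^{\rm T}AX_2\|_{\rm op}$, where all rows of $X_1,X_2$ are second copies from distinct units and $A$ is their acceptance matrix.

Condition on the first copies and responses of these records only. This fixes $A$ and leaves the rows independent and Gaussian, with covariances at most $I_p$. A stray has conditional mean zero. Any other row has conditional mean $\zeta b$, where $\zeta$ is the standardized residual of $y$ given $x^{(1)}$ and $b$ is a fixed vector with

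$$\|b\|^2=\frac{\delta\|\beta^*\|^2}{1-(1-2\delta)\|\beta^*\|^2}\le\vartheta^2.$$

The norm $R$ of the matrix of conditional means thus satisfies $\mathbb ER^4\le C(n\vartheta^2)^2\le Cp^2$. Two applications of (9) bound the conditional expectation by

$$(2\sqrt p+R)\{\|A\|+(\sqrt p+R)\|A\|_{\rm op}\}.$$

We have $\mathbb E\|A\|^2\le Cn^2q_0/M$. The operator norm of $A$ is at most its largest row or column sum. Conditioning on one record and applying a Chernoff bound gives $(\mathbb E\|A\|_{\rm op}^2)^{1/2}\le C(nq_0/M+\log p)$. By Cauchy–Schwarz,

$$\mathbb E\|Z\|_{\rm op}\le C\big(n\sqrt{pq_0/M}+npq_0/M+p\log p\big).$$

With (11), these bounds give $\mathbb E\|\widehat C-\Lambda\|_{\rm op}\le p^{-c_0/2+o(1)}nq_1$. Markov's inequality and the Davis–Kahan theorem prove (i) with $c=c_0/3$.

*Coefficient fitting.* The quantity $v_M$ is bounded below, because $v_M^{1/2}\ge\mathbb E[y\mathbf 1\{\ell>\lceil M/2\rceil\}]$ and $1/2\le\lceil M/2\rceil/M\le2/3$. The mean and variance formulas for Poisson sums give

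$$\mathbb E\widehat b=\beta^*,\qquad\mathbb E\|P(\widehat b-\beta^*)\|^2\le Ck/(n\delta).$$

The vectors $(I_p-P)x_i^{(3)}$ are independent $N(0,I_p-P)$ vectors, independent of the labels and of $\widehat P$. Hence $\mathbb E\|\widehat P(I_p-P)\widehat b\|^2\le Ck/(n\delta)$. Therefore

$$\|\widehat\beta-\beta^*\|\le\|\widehat P-P\|_{\rm op}\|\beta^*\|+O_{\Pr}\big(\sqrt{k\log p/n}\big), \tag{12}$$

which proves (ii).

*Recovering twins.* The matrix $\widehat P(I_p-P)$ has rank at most $k$ and operator norm at most $p^{-c}$. The same independence gives $\max_i\|(\widehat P-P)x_i^{(3)}\|=O_{\Pr}(p^{-c}\sqrt k)$.

The quantity $\langle x_i^{(3)},Px_j^{(3)}\rangle$ has mean $\delta\,\mathrm{tr}K$ for twins and mean zero otherwise. By Bernstein's inequality, its deviations are uniformly $O_{\Pr}(\sqrt{k\log p})$. Replacing $P$ by $\widehat P$ adds $O_{\Pr}(p^{-c}k)$. Both errors are $o(\delta k)$, which proves (iii). □

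## B THE LOWER BOUND

Assume the hypotheses of Theorem 4.2. They imply $\vartheta^2\le p^{-\epsilon}$ and $k^2\le Cp\log p$. Put

$$D=\lfloor p^{\epsilon/30}\rfloor,\qquad J=\lceil D\log^2p\rceil,\qquad\omega=\max\{1,k/\sqrt p\}.$$

Let $\Theta$ be either $\beta^*$ or $K$, and let $\sigma^2=\mathbb E\|\Theta\|^2$ under the conditioned prior.

### B.1 Reduction to cumulants

Let $g_U$ be the density of one non-stray record with respect to $\nu$, and put $\Psi_1=2\sqrt n\,(g_U-1)$. Let $\Psi_2$ be the density of an ordered pair of twins with respect to $\nu\otimes\nu$. Both are random functions through $U$.

For Hilbert-space-valued variables, the joint cumulant is

$$\mathrm{cum}(Z_0,\dots,Z_m)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{B\in\pi}\mathbb E\bigotimes_{i\in B}Z_i. \tag{13}$$

The sum is over partitions of $\{0,\dots,m\}$, with the tensor factors kept in their original order.

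**Lemma B.1 (A cumulant bound for records)** Every $f$ of order at most $D$ satisfies $\mathbb E\|f-\Theta\|^2\ge\sigma^2-\Gamma^2$, where

$$\Gamma=\|\mathbb E\Theta\|+\sum_{m=1}^D\Big(\frac{2D}\rho\Big)^m\max_{\iota\in\{1,2\}^m}\|\mathrm{cum}(\Theta,\Psi_{\iota_1},\dots,\Psi_{\iota_m})\|. \tag{14}$$

*Proof.* It suffices to treat bounded symmetric kernels. Let $\nabla_rf(\mathcal D)=f(\mathcal D\cup\{r\})-f(\mathcal D)$, and put

$$F_d(r_1,\dots,r_d)=\mathbb E\,\nabla_{r_1}\cdots\nabla_{r_d}f(\mathcal D).$$

Then $F_d=0$ for $d>D$.

A square-integrable function $h$ of a Poisson process with intensity $\lambda$ satisfies $\mathbb Eh^2=\sum_{d\ge0}\frac1{d!}\int(\mathbb E\nabla^dh)^2\,d\lambda^{\otimes d}$ (Last & Penrose, 2011). Apply this to the conditional expectation of $f$ given the strays, which are independent of everything else. Jensen's inequality yields

$$\mathbb E\|f\|^2\ge\sum_{d=0}^D\frac{(\rho n)^d}{d!}\|F_d\|^2. \tag{15}$$

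For bounded $\phi$, let $\Pi_\phi=\prod_{r\in\mathcal D}\{1+\phi(r)/\sqrt n\}$. Poisson sampling gives

$$\mathbb E[\Pi_\phi\mid U]=\exp\big\{(2+\rho)\sqrt n\langle1,\phi\rangle+\langle\Psi_1,\phi\rangle+\langle\Psi_2,\phi^{\otimes2}\rangle\big\}.$$

The first term does not depend on $U$. Hence, as formal power series in $\phi$,

$$\frac{\mathbb E[\Theta\,\Pi_\phi]}{\mathbb E\Pi_\phi}=\sum_d\langle T_d,\phi^{\otimes d}\rangle,\qquad T_d=\sum_m\frac1{m!}\sum_{\iota_1+\dots+\iota_m=d}\mathrm{cum}(\Theta,\Psi_{\iota_1},\dots,\Psi_{\iota_m}).$$

We claim that

$$\mathbb E\langle\Theta,f\rangle=\sum_dn^{d/2}\langle T_d,F_d\rangle. \tag{16}$$

Work with one coordinate of $\Theta$ at a time. Since $\nabla^d\Pi_\phi=n^{-d/2}\phi^{\otimes d}\Pi_\phi$, the series identity proves (16) for every homogeneous part of $\Pi_\phi$. These parts are multiples of the U-statistics with kernels $\phi^{\otimes j}$. For a kernel of order $j$, each side of (16) integrates the kernel against a finite symmetric signed measure. Such measures are determined by the functions $\phi^{\otimes j}$, so (16) holds in general.

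By (15) and (16),

$$\mathbb E\langle\Theta,f\rangle\le(\mathbb E\|f\|^2)^{1/2}\sum_{d\le D}\sqrt{d!/\rho^d}\,\|T_d\|.$$

Each term of $T_d$ has $m\le d\le2m$, so $\sqrt{d!/\rho^d}\le(D/\rho)^m$. The last sum is therefore at most $\Gamma$. Completing the square proves the lemma. □

### B.2 Hermite expansions

The transform $h\mapsto\mathbb E[h(x)e^{\langle s,x\rangle-\|s\|^2/2}]$, with $x$ standard Gaussian, is an isometry onto power series with norm

$$\Big\|\sum_\gamma a_\gamma s^\gamma\Big\|^2=\sum_\gamma\gamma!\,a_\gamma^2.$$

It sends Hermite degree to polynomial degree.

Let $h_r$ be the normalized Hermite polynomials and put $b_r(\ell)=\mathbb E[h_r(y)\mid\ell]$, so that $\mathbb Eb_r(\ell)^2\le1$. Conditioning (2) on $y$ and then averaging given $\ell$ yields the transforms

$$\Psi_1\mapsto2\sqrt n\sum_{r\ge1}b_r(\ell)\frac{\langle\beta^*,s\rangle^r}{\sqrt{r!}}, \tag{17}$$

$$\Psi_2\mapsto M\mathbf 1\{\ell=\ell'\}\sum_{j,r\ge0}b_r(\ell)\frac{(s^{\rm T}Ks')^j}{j!}\,\frac{\langle\beta^*,s+s'\rangle^r}{\sqrt{r!}}. \tag{18}$$

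The label factors $2\sqrt n\,b_r(\ell)$ and $M\mathbf 1\{\ell=\ell'\}b_r(\ell)$ have norms at most $2\sqrt n$ and $\sqrt M$. Superscripts $=d$, $\le J$ and $>J$ will select total degrees.

**Lemma B.2 (High degrees)** There is a constant $z>1$ such that, for all $U,U'$ satisfying Assumption 2.1, all $d\geq0$ and $\iota\in\{1,2\}$,

$$|\langle\Psi_\iota^{=d}(U),\Psi_\iota^{=d}(U')\rangle|\le Cp\,z^{-2d}\exp(C\|U^{\rm T}U'\|^2).$$

*Proof.* Fix $z>1$ with $\eta z^2<1$. For $\iota=1$, the left side vanishes at $d=0$ and is otherwise at most $4n(2\vartheta^2)^d$, which suffices.

For $\iota=2$, (18) is a fixed function of $U^{\rm T}s$ and $U^{\rm T}s'$. The inner product therefore depends only on $W=U^{\rm T}U'$ and is homogeneous of degree $d$ in $W$.

Take a singular value decomposition $W=OSO'^{\rm T}$, and put $V=zS^{1/2}O^{\rm T}$ and $V'=zS^{1/2}O'^{\rm T}$. Since $V^{\rm T}V'=z^2W$, the absolute inner product is at most

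$$z^{-2d}\|\Psi_2(V)\|\,\|\Psi_2(V')\|.$$

Here $\Psi_2(V)$ is the twin density of model (2) in dimension $k$ with loading matrix $V$.

Write $I+\Delta$ for the covariance of $(x,x^+,y)$ in that model. Then $\|\Delta\|_{\rm op}\le\eta z^2+o(1)$ and $\|\Delta\|^2\le C\|W\|^2+o(1)$. Replacing $\ell$ by $y$ can only increase the second moment of a likelihood ratio, so

$$\|\Psi_2(V)\|^2\le M\det(I-\Delta^2)^{-1/2}\le CM\exp(C\|W\|^2).$$

The same bound holds for $V'$, and $M\le p$. □

### B.3 Connected pairings

The truncations $\Psi_\iota^{\le J}$ are polynomials in $U$, so they are defined for every matrix $U$. The next estimate produces the sharp exponent.

**Lemma B.3 (Gaussian cumulants)** Let $U$ have unconditioned independent $N(0,1/p)$ entries. Uniformly in $1\le m\le D$ and $\iota\in\{1,2\}^m$,

$$\|\mathrm{cum}(\Theta,\Psi_{\iota_1}^{\le J},\dots,\Psi_{\iota_m}^{\le J})\|\le C\omega\sigma\big(D^{11}p^{o(1)}\sqrt{\mathcal N/p}\big)^m.$$

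*Proof.* Represent $\Theta$ isometrically by $\langle\beta^*,s_0\rangle$ or by $s_0^{\rm T}Ks_0'$. Give the $i$th remaining argument its own variables $s_i,s_i'$.

Fix one term $(j_i,r_i)$ of (17) or (18) in each argument, with $j_i=0$ in (17). Expand each power of $\langle\beta^*,s_i+s_i'\rangle$ into $2^{r_i}$ products. Put $(j_0,r_0)=(0,1)$ or $(1,0)$, according to the target. Apart from deterministic coefficients, argument $i$ is now a product of

- $j_i$ *double factors* $\sum_{b=1}^k\langle s_i,u_b\rangle\langle s_i',u_b\rangle$, each with two Gaussian legs;
- $r_i$ *single factors* $\langle v,u_1\rangle$ with $v\in\{s_i,s_i'\}$, each with one leg.

By Wick's formula, the cumulant is a sum over the pairings of all legs that connect the $m+1$ arguments. Each pairing has $L=\sum_{i=0}^m(j_i+r_i/2)\le DJ$ edges.

Following edges and double factors alternately gives closed loops, and paths that end at single factors. A loop has a free factor index, while a path has index one. A pairing with $L-a$ loops thus contributes

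$$k^{L-a}p^{-L}Q,\qquad Q=\prod_{\text{edges }\{v,v'\}}\langle v,v'\rangle. \tag{19}$$

*Counting pairings.* Deleting one edge from each loop keeps the arguments connected, so $a\ge m$.

Call an edge *trivial* if it joins the two legs of one double factor. Every loop other than a trivial edge has at least two edges, so at most $2a$ edges are nontrivial. These determine the pairing. Hence at most $(2L)^{4a}$ pairings have a given value of $a$.

*The norm of $Q$.* Associate to a pairing $\pi$ the tensor $E_\pi\in(\mathbb R^p)^{\otimes2L}$ with one identity matrix per edge. Then

$$\|Q\|^2=\sum_g\langle E_\pi,E_{g\pi}\rangle,$$

where $g$ ranges over the permutations of legs that preserve their variables. All these inner products are nonnegative, and summing over all pairings gives

$$\sum_{\pi'}\langle E_\pi,E_{\pi'}\rangle=p(p+2)\cdots(p+2L-2)\le2p^L.$$

So $\|Q\|^2$ is at most $2p^L$ times the size of the stabilizer of $\pi$.

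If $e_{vv'}$ edges join the variables $v$ and $v'$, the stabilizer has size $\prod_{\{v,v'\}}e_{vv'}!\prod_v2^{e_{vv}}$. The trivial edges alone give at most $\prod_ij_i!$. Adding one nontrivial edge multiplies this expression by at most $2L$. Therefore

$$\|Q\|^2\le2p^L(2L)^{2a}\prod_ij_i!.$$

*Summation.* Use $k\le\omega\sqrt p$ and $(2L)^5\le\sqrt p/2$. The norms of the terms (19) sum to at most

$$\sqrt2\,\omega^L\prod_i\sqrt{j_i!}\ \sum_{a\ge m}\Big\{\frac{(2L)^5}{\sqrt p}\Big\}^a\le3\Big\{\frac{(2DJ)^5}{\sqrt p}\Big\}^m\prod_{i=0}^m\omega^{j_i+r_i/2}\sqrt{j_i!}.$$

This bound factorizes over the arguments. Restore the deterministic coefficients and sum over $(j_i,r_i)$. The target contributes at most $2\omega\sigma$. An argument of type one contributes at most

$$2\sqrt n\sum_{r\ge1}(\vartheta\sqrt\omega)^r\le4\sqrt{n\vartheta^2\omega}.$$

By Cauchy–Schwarz in $j$, an argument of type two contributes at most

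$$\sqrt M\sum_{j\le J}\frac{(\eta\omega)^j}{\sqrt{j!}}\sum_{r\ge0}(2\vartheta\sqrt\omega)^r\le2\sqrt{(J+1)Me^{\eta^2\omega^2}}.$$

Since $\omega^2\le1+k^2/p$, both contributions are at most $Jp^{o(1)}\sqrt{\mathcal N}$. Finally $J=Dp^{o(1)}$, which gives the stated bound. □

### B.4 Proof of Theorem 4.2

Let $\mathcal E=\{\|U^{\rm T}U-I_k\|_{\rm op}\le p^{-1/10}\}$. Gaussian singular-value concentration gives $\Pr(\mathcal E^c)\le2\exp(-cp^{4/5})$. We compare the cumulants in (14) with those in Lemma B.3. Note that the absolute coefficients in (13) sum to at most $(m+1)^{2m+2}\le p^{CD}$.

*Truncation.* Under the conditioned prior, split each $\Psi_\iota$ into $\Psi_\iota^{\le J}+\Psi_\iota^{>J}$. For a block $B$ in (13) and an independent copy $U'$ of $U$,

$$\Big\|\mathbb E\bigotimes_{i\in B}Z_i\Big\|^2=\mathbb E\prod_{i\in B}\langle Z_i(U),Z_i(U')\rangle.$$

For fixed $U\in\mathcal E$ and unconditioned $U'$, the variable $\|U^{\rm T}U'\|^2$ is stochastically dominated by $2\chi^2_{k^2}/p$. Since $|B|\le D+1=o(p)$, the conditioned prior satisfies

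$$\mathbb E\exp(C|B|\|U^{\rm T}U'\|^2)\le2(1-4C|B|/p)^{-k^2/2}\le p^{C'|B|}.$$

Also $\|\Theta\|\le2\sigma$ on $\mathcal E$. By Lemma B.2, the terms containing some $\Psi_\iota^{>J}$ have total norm at most $\sigma p^{CD}z^{-J}$. This is at most $\sigma p^{-2D}$ for large $p$.

*Removing the conditioning.* By (17) and (18), $\|\Psi_\iota^{\le J}(U)\|\le\{p(1+\|U\|)\}^{CJ}$ for every $U$. Apply Cauchy–Schwarz to each moment in (13). Removing the conditioning changes a truncated cumulant by at most

$$\sigma p^{CDJ}\Pr(\mathcal E^c)^{1/2}\le\sigma p^{-2D},$$

because $DJ\le p^{1/15+o(1)}$.

*Conclusion.* Rotation invariance gives $\mathbb E\beta^*=0$ and $\|\mathbb EK\|^2=O(k^2/p)=o(k)$. Thus $\|\mathbb E\Theta\|=o(\sigma)$.

Since $2D/\rho\le p$, the two approximation errors contribute $o(\sigma)$ to (14). By Lemma B.3, the rest is at most

$$C\omega\sigma\sum_{m\ge1}\big(\rho^{-1}D^{12}p^{-\epsilon/2+o(1)}\big)^m\le C\omega\sigma\sum_{m\ge1}\big(p^{-\epsilon/15+o(1)}\big)^m=o(\sigma).$$

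Hence $\Gamma=o(\sigma)$, and Lemma B.1 proves (7). □

## C UNLIMITED COMPUTATION

*Proof of Proposition 3.1(i).* Strays can be simulated, so we may omit them. Fix $U$. Let $\mathsf P$ be the law of the randomly ordered records, $\mathsf P_0$ the law with $\vartheta=0$, and $\mathsf Q$ the law with $\vartheta=\eta=0$. Data processing gives

$$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le-\tfrac n2\log(1-\vartheta^2).$$

We compute the second moment of $d\mathsf P_0/d\mathsf Q$ as in Bai & Hsing (2005), with perfect matchings in place of permutations. Given the labels, the classes are independent, and the twins form a uniform perfect matching in each class.

The likelihood-ratio kernel of one pair is Mehler's kernel. Its eigenvalues satisfy $\lambda_0=1$, $0\le\lambda_i\le\eta$ for $i\ge1$, and $\sum_i\lambda_i^2=(1-\eta^2)^{-k}$. The union of two uniform matchings has alternating cycles whose half-lengths follow the Ewens$(1/2)$ law. A cycle of half-length $r$ contributes $\sum_i\lambda_i^{2r}$.

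For a class of $b$ units, the second moment is therefore

$$\frac{[z^b](1-z)^{-1/2}G(z)}{[z^b](1-z)^{-1/2}},\qquad G(z)=\prod_{i\ge1}(1-z\lambda_i^2)^{-1/2}.$$

The coefficients $a_b$ of $(1-z)^{-1/2}$ satisfy $a_{b-j}/a_b\le\prod_{i=1}^j\frac{2i}{2i-1}\le j+1$. So the ratio is at most

$$G(1)+G'(1)\le\exp\sum_{i\ge1}\frac{\lambda_i^2}{1-\lambda_i^2}\le\exp\{(1-\eta^2)^{-k-1}\}.$$

The Donsker–Varadhan inequality now gives

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le2\,\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log\mathbb E_{\mathsf Q}\Big(\frac{d\mathsf P_0}{d\mathsf Q}\Big)^2=o(p).$$

For a fixed unit vector $v$ and uniform $U$, Jensen's inequality gives $\mathbb E\exp(p\|Pv\|^2/4)\le\mathbb E\exp(\chi_k^2/4)=2^{k/2}$. Under $\mathsf Q$, the data are independent of $U$. A second use of Donsker–Varadhan shows that every data-dependent unit vector $\widehat v$ has

$$\mathbb E\|P\widehat v\|^2\le\{o(p)+2k\}/p=o(1).$$

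Take $\widehat v$ parallel to $\widehat\beta$. Then $\|\widehat\beta-\beta^*\|^2\ge\|\beta^*\|^2(1-\|P\widehat v\|^2)$, which proves the claim. □

*Proof of Proposition 3.1(ii).* Maximize

$$\sum_{\{i,j\}\in\pi}\langle x_i^{(1)},\Pi x_j^{(1)}\rangle$$

over rank-$k$ projectors $\Pi$ and sets $\pi$ of $\lfloor n-n^{2/3}\rfloor$ disjoint pairs. With probability tending to one, there are at least that many true pairs and at most $4n$ records. Condition on the counts and the true matching. The first copies are then jointly centered Gaussian with covariance at most $2I$.

For fixed $(\pi,\Pi)$, the mean of the objective is $(1-2\delta)\,\mathrm{tr}(K\Pi)$ times the number of true pairs in $\pi$. By the Hanson–Wright inequality, a deviation of $\varepsilon nk$ has probability at most $2e^{-c\varepsilon^2nk}$.

There are at most $(4n)^{2n}$ choices of $\pi$. The projectors have an operator-norm $\varepsilon$-net of size $(C/\varepsilon)^{pk}$. Passing to the net costs $O_{\Pr}(\varepsilon nk)$, since the data matrix has squared operator norm $O_{\Pr}(n)$. Letting $\varepsilon\to0$ slowly, the deviations are uniformly $o_{\Pr}(nk)$. The maximizing $\pi$ therefore contains $(1-o_{\Pr}(1))n$ true pairs.

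Gaussian concentration and a union bound show that all sets of $o(n)$ rows have squared operator norm $o_{\Pr}(n)$. The contrastive covariance of the maximizing $\pi$ thus differs from that of the true matching, and hence from $K$, by $o_{\Pr}(1)$ in operator norm. The maximizing $\Pi$ projects onto its leading eigenspace, so it converges to $P$. It uses only the first copies, so (12) applies and gives consistent prediction. □
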